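# On the complexity of the co-derivative of normal cone mappings to inequality systems

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49J53, 90C30, 90C60, 68Q17.

*Key words and phrases.* Mordukhovich co-derivative, normal cone mapping, M-stationarity, existential-universal theory of the reals.

**Abstract**

The paper determines how hard it is to decide whether a vector belongs to the co-derivative of the normal cone mapping to an inequality system with rational polynomial data. Under the Linear Independence Constraint Qualification, known formulae do this in polynomial time. For polyhedra the problem is shown to be NP-complete, even under the Mangasarian-Fromovitz and full rank constraint qualifications, although the convex hull of the co-derivative has an explicit description computable in polynomial time. For polynomial systems under the Mangasarian-Fromovitz Constraint Qualification the problem is $\exists\forall\mathbb R$-complete, and this holds already for convex quadratic inequalities with a Slater point. Hence, unless $\exists\mathbb R=\forall\mathbb R$, no exact co-derivative formula of multiplier type can be set up in polynomial time for such systems. For an associated class of programs with equilibrium constraints, checking M-stationarity is $\exists\forall\mathbb R$-complete, whereas checking local or global optimality lies in $\forall\mathbb R$.

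## 1 Introduction

Stability criteria and stationarity conditions for generalized equations over a set $C=\{x\mid F(x)\le 0\}$ require the co-derivative $D^*N_C$. Henrion, Outrata and Surowiec [8] compare formulae for it in three situations. Under the Linear Independence Constraint Qualification (LICQ), a transformation rule of Mordukhovich and Outrata [12] is both exact and simple. For polyhedra there is an exact formula involving a union over exponentially many index sets [3, 9], and there are simple upper estimates which may be strict. For nonlinear systems satisfying the Mangasarian-Fromovitz Constraint Qualification (MFCQ), an upper estimate holds under a calmness condition [13], which is ensured by the full rank constraint qualification of [8]. This comparison raises a question: in the two nonregular situations, can a formula be both exact and easy to evaluate?

The closest later work is that of Gfrerer and Outrata. Their formula for the graphical derivative of $N_C$ [6] can be evaluated by linear programming under MFCQ. In [7] they obtain estimates and exact expressions for $D^*N_C$ under additional 2-regularity assumptions. They also show, by an example with cubic constraints, that under MFCQ alone the first two derivatives of $F$ do not determine $D^*N_C$. This obstruction disappears for quadratic constraints, so a simple exact formula might still be expected there. Mandlmayr and Uncu [11] compute co-derivatives by quantifier elimination, and Tian and So [16] prove co-NP- and NP-hardness of Fréchet and Clarke stationarity tests for piecewise affine functions. We are not aware of a published complexity classification for $D^*N_C$.

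We give such a classification for the three situations above. Testing membership in the co-derivative is, respectively, polynomial, NP-complete and $\exists\forall\mathbb R$-complete. The last statement is the main result, and it holds even for convex quadratic systems with a Slater point. The definition of the co-derivative asks for *some* nearby point at which an inequality holds for *all* points of the graph. The result says that neither quantifier can be removed at polynomial cost, unless $\exists\mathbb R=\forall\mathbb R$. On the positive side, we show that the simple polyhedral estimate of [8], when applied to the facets of the critical cone, yields exactly the convex hull of the co-derivative. All hardness statements concern the worst case, with the dimension being part of the input.

## 2 Some concepts and tools of variational analysis and complexity

Let $\Lambda\subseteq\mathbb R^n$ be locally closed. A vector $\zeta$ is a *proximal normal* to $\Lambda$ at $z\in\Lambda$ if, for some $\sigma\geq0$, one has $\langle\zeta,z'-z\rangle\le\sigma\|z'-z\|^2$ for all $z'\in\Lambda$. It suffices to require this for $z'$ near $z$. The *Mordukhovich normal cone* $N_\Lambda(\bar z)$ consists of all limits of proximal normals at points $z\to\bar z$ ([14], Exercise 6.18). The co-derivative of $N_C$ is given by
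$$D^*N_C(\bar x,\bar v)(v^*)=\{x^*\mid (x^*,-v^*)\in N_{\operatorname{gph}N_C}(\bar x,\bar v)\}.$$

Let $C=\{x\in\mathbb R^n\mid F(x)\le0\}$ with smooth $F$. MFCQ at $\bar x\in C$ means that some direction has a negative inner product with all active gradients. Then, for $x\in C$ near $\bar x$,
$$N_C(x)=\{\nabla^TF(x)\lambda\mid \lambda\ge0,\ \langle\lambda,F(x)\rangle=0\}.\tag{1}$$
The *full rank constraint qualification* of [8] requires every family of at most $n$ active gradients to be linearly independent.

We use two known formulae. First, let $C=\Phi^{-1}(P)$, where $P$ is closed, $\Phi$ is twice continuously differentiable and $\nabla\Phi(\bar x)$ is surjective. For $\bar v=\nabla^T\Phi(\bar x)\bar\lambda\in N_C(\bar x)$ one has ([12]; [8], Theorem 3.1)
$$D^*N_C(\bar x,\bar v)(v^*)=\nabla^2\langle\bar\lambda,\Phi\rangle(\bar x)v^*+\nabla^T\Phi(\bar x)\,D^*N_P(\Phi(\bar x),\bar\lambda)(\nabla\Phi(\bar x)v^*).\tag{2}$$
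Second, let $C$ be a convex polyhedron with critical cone $K=T_C(\bar x)\cap\bar v^\perp$. By [3] (proof of Theorem 2), $x^*\in D^*N_C(\bar x,\bar v)(v^*)$ if and only if there are nonempty closed faces $K_2\subseteq K_1$ of $K$ with
$$-v^*\in K_1-K_2,\qquad x^*\in(K_1-K_2)^\circ,\tag{3}$$
where $^\circ$ denotes the polar cone. Note that (3) implies $x^*\perp K_2$.

Complexity refers to the Turing model and to polynomial time many-one reductions. Rational numbers are written in binary, and polynomials are sums of monomials with exponents in unary. A problem is in $\exists\forall\mathbb R$ if it reduces to deciding sentences $\exists z\,\forall w\ \psi(z,w)$, where $z,w$ are real vectors and $\psi$ is a Boolean combination of polynomial inequalities. The classes $\exists\mathbb R\supseteq\mathrm{NP}$ and $\forall\mathbb R\supseteq\text{co-NP}$ are defined with one block of quantifiers. They are complements of each other and both lie in $\exists\forall\mathbb R$. Thus an $\exists\forall\mathbb R$-complete problem belongs to neither, unless $\exists\mathbb R=\forall\mathbb R$.

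**Theorem 2.1** (Schaefer and Štefankovič [15], Corollary 1.3). *It is $\exists\forall\mathbb R$-complete to decide sentences $\exists z\in[-1,1]^b\ \forall w\in[-1,1]^b\ \psi(z,w)$ in which $\psi$ is built from strict inequalities between arithmetic terms by conjunction and disjunction.*

Put $\varepsilon_\ell:=2^{-2^\ell}$. This number is obtained from $1/2$ by $\ell$ squarings, so it is defined by a system of $O(\ell)$ quadratic equations. Such numbers are a standard substitute for infinitesimal or generic quantities, see Koiran [10] and [15]. The form we need is proved in the appendix.

**Lemma 2.1.** *There is an integer $\beta$ with the following property. Let $B\subseteq\mathbb R^b$ be defined by a formula of length at most $L$ with at most two quantifier blocks, where $L\ge\max\{b,2\}$, and let $\ell\ge L^\beta$.*

1. *If $b=1$, then $(0,\varepsilon_\ell]$ is either contained in $B$ or disjoint from $B$.*
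2. *If $B$ has empty interior, then $(\varepsilon_\ell,\varepsilon_{2\ell},\dots,\varepsilon_{b\ell})\notin B$.*

## 3 On the membership problem for the co-derivative

The *membership problem* is the following. Given a rational polynomial mapping $F$ and rational vectors $\bar x\in C$, $\bar v\in N_C(\bar x)$, $v^*$ and $x^*$, decide whether
$$x^*\in D^*N_C(\bar x,\bar v)(v^*).$$

### 3.1 Regular systems

Suppose that LICQ holds at $\bar x$. After deleting the inactive constraints, (2) applies with $\Phi=F$ and $P=\mathbb R^m_-$. The multiplier $\bar\lambda$ is unique, and the linear system
$$\nabla^TF(\bar x)\mu=x^*-\nabla^2\langle\bar\lambda,F\rangle(\bar x)v^*$$
has at most one solution. Whether this solution lies in $D^*N_{\mathbb R^m_-}(0,\bar\lambda)(\nabla F(\bar x)v^*)$ is decided by componentwise sign conditions ([8], formula (3)). Hence the membership problem is solvable in polynomial time.

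### 3.2 Nonregular systems – polyhedra

We first identify what a convex estimate can achieve. The right-hand side below has the form of the estimate in [8], Corollary 3.3. As there, 'con' denotes the convex conic hull.

**Proposition 3.1.** *Let $C=\{x\mid\langle a_i,x\rangle\le b_i\ (i=1,\dots,m)\}$ and $\bar v\in N_C(\bar x)$. Let $I^f$ contain, for each facet of the critical cone $K$, one active index defining that facet. If $v^*\notin\operatorname{span}K$, then $D^*N_C(\bar x,\bar v)(v^*)=\emptyset$. Otherwise,*
$$\operatorname{conv}D^*N_C(\bar x,\bar v)(v^*)=K^\perp+\operatorname{con}\{a_i\mid i\in I^f,\ \langle a_i,v^*\rangle>0\}+\operatorname{span}\{a_i\mid i\in I^f,\ \langle a_i,v^*\rangle=0\}.$$
*For rational data, this description can be computed, and membership in it decided, in polynomial time.*

*Proof.* The first assertion is clear from (3). For faces $K_2\subseteq K_1$, let $I_1\subseteq I_2\subseteq I^f$ index the facets containing $K_1$ and $K_2$, respectively. Then
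$$K_1-K_2=\{h\in\operatorname{span}K\mid\langle a_i,h\rangle=0\ (i\in I_1),\ \langle a_i,h\rangle\le0\ (i\in I_2\setminus I_1)\}.$$
Its polar is $K^\perp+\operatorname{span}\{a_i\}_{i\in I_1}+\operatorname{con}\{a_i\}_{i\in I_2\setminus I_1}$, so (3) gives the inclusion $\subseteq$.

Conversely, let $K^i$ be the facet with index $i$. The pair $(K_1,K_2)=(K,K)$ shows that the co-derivative contains $K^\perp$. The pair $(K,K^i)$ contributes $\mathbb R_+a_i$ if $\langle a_i,v^*\rangle>0$, and $(K^i,K^i)$ contributes $\mathbb Ra_i$ if $\langle a_i,v^*\rangle=0$. The convex hull of these cones is their sum. Finally, $\operatorname{span}K$ and $I^f$ are found, and membership is tested, by linear programming. □

The co-derivative itself is harder. This can be seen from the higher dimensional version of the pyramid used in the examples of [8]. Recall the NP-complete problem PARTITION [5]: given positive integers $c_1,\dots,c_d$, is $\sum\pm c_i=0$ for some choice of signs?

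**Example 3.1.** Let $C=\{x\in\mathbb R^{d+2}\mid \|(x_1,\dots,x_{d+1})\|_\infty\le x_{d+2}\}$ and $\bar x=\bar v=0$, so that $K=C$. Put $v^*=-e_{d+1}$ and $x^*=(c,0,0)$.

If (3) holds, then $K_2\ne\{0\}$ because $-v^*\notin C$. So $K_2$ contains a vector with entries $\pm1$, and $x^*\perp K_2$ yields a partition. Conversely, let $\langle c,\sigma\rangle=0$ with $\sigma\in\{\pm1\}^d$. Then (3) holds with $K_1=K_2=\operatorname{con}\{(\sigma,1,1),(\sigma,-1,1)\}$.

Thus $(c,0,0)$ lies in the co-derivative exactly if $c$ has a partition. By Proposition 3.1, it always lies in the convex hull.

The example rests on the familiar difficulty of finding a vertex on a prescribed hyperplane [2]. Its constraints have many linear dependencies, but the hardness does not depend on them.

**Theorem 3.1.** *For linear inequality systems the membership problem is NP-complete. It remains so for systems $Ax\le0$ which satisfy MFCQ and the full rank constraint qualification at $\bar x=0$, with $\bar v=0$.*

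*Proof.* Index sets defining $K_1$ and $K_2$ form a certificate, since (3) can be checked by linear programming. So the problem is in NP.

Let $c_1,\dots,c_d$ be an instance of PARTITION. We may assume that all $c_i$ are even. Put $[s_0,t_0]=[1,2]$ and choose integers $m_i$ of polynomial size such that this interval and the intervals $[s_i,t_i]=[m_i-c_i,m_i+c_i]$ are disjoint and in increasing order. Identify $\mathbb R^{d+2}$ with the real polynomials $P$ of degree at most $d+1$, and let
$$C=\{P\mid(-1)^{d-i}P(s_i)\le0\le(-1)^{d-i}P(t_i)\quad(i=0,\dots,d)\}.$$
The full rank constraint qualification holds by Vandermonde's determinant.

Put $P_r(\tau)=\prod_{i=0}^d(\tau-r_i)$ and $R=\prod_{i=0}^d[s_i,t_i]$. Every element of $C$ has a root in each interval, whence
$$C=\{\kappa P_r\mid\kappa\ge0,\ r\in R\}.$$
For $r\in\operatorname{int}R$ all inequalities are strict at $P_r$, so MFCQ holds. The nonzero faces of $C$ arise by fixing some of the $r_i$ at endpoints.

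Define the linear functional $x^*$, in terms of the two highest coefficients, by
$$\langle x^*,\kappa P_r\rangle=\kappa\Big(r_0-2+\sum_{i=1}^d(r_i-m_i)\Big),$$
and put $-v^*=P_{(0,s_1,\dots,s_d)}$. Then $-v^*\notin C$. If (3) holds, then $K_2\neq\{0\}$, so $\langle x^*,P_r\rangle=0$ for some vertex $r$ of $R$. Parity forces $r_0=2$, and we obtain a partition.

Conversely, a partition gives a vertex $\hat r$ with $\hat r_0=2$ and $\langle x^*,P_{\hat r}\rangle=0$. Let $I=\{i\mid\hat r_i=s_i\}$, so that $0\notin I$. Put $K_2=\mathbb R_+P_{\hat r}$, and let $K_1$ be the face on which $r_i=s_i$ for $i\in I$. On this face $r\le\hat r$, so $x^*\in(K_1-K_2)^\circ$. Moreover, $K_1-K_2$ is the tangent cone to $K_1$ at $P_{\hat r}$:
$$K_1-K_2=\{P\mid P(s_i)=0\ (i\in I),\ (-1)^{d-i}P(t_i)\ge0\ (i\notin I)\}.$$
This cone contains $-v^*$, so (3) holds. □

### 3.3 Nonregular systems – convex quadratic constraints

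We shall encode an existential quantifier by the direction from which points approach $\bar x$, and a universal quantifier by the proximal normal inequality at these points. The difficulty is to prevent the same normal from arising along other sequences. Condition (T3) in the following intermediate problem serves this purpose.

**Definition 3.1.** A *test instance* consists of rational polynomials $G_1,\dots,G_r$ of degree at most two on $\mathbb R^d$, rational symmetric matrices $E_1,\dots,E_s$ acting on vectors $p=(p_0,\dots,p_N)$, and a positive integer $k\le\min\{d,N\}$. The sets
$$Y=\{y\mid G_j(y)\le0\ \ \forall j\},\qquad\Pi=\{p\ne0\mid\langle p,E_jp\rangle=0\ \ \forall j\}$$
are required to have the following properties.

* (T1) $Y\subseteq[-2,2]^d$.
* (T2) $p_0\ne0$ for all $p\in\Pi$. We write $\pi(p)=(p_1,\dots,p_k)/p_0$ and $S=\pi(\Pi)$.
* (T3) Let $\bar\pi\in S$, $J\subseteq\{1,\dots,k\}$ and $y\in Y$ with $y_i=\bar\pi_i$ for $i\in J$. Then there is $\eta\in\mathbb R^d$ with $\eta_i=0$ for $i\in J$ and $\langle\nabla G_j(y),\eta\rangle<0$ whenever $G_j(y)=0$.

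Let $Y'$ be the projection of $Y$ onto the first $k$ coordinates. The instance is *positive* if $S\not\subseteq Y'$.

The proof of the next proposition is independent of variational analysis and is given in the appendix.

**Proposition 3.2.** *From a sentence as in Theorem 2.1 one can construct, in polynomial time, a test instance which is positive if and only if the sentence is true.*

We associate an inequality system with each test instance. Its variable is $x=(\xi,p,t,u)$. Here $\xi=(a,\rho,y)\in\mathbb R\times\mathbb R\times\mathbb R^d$ and $p\in\mathbb R^{N+1}$. Further, $t=(t_0,\dots,t_s,W)$ with $W$ a skew-symmetric matrix of order $N+1$, and $u=(u_0,\dots,u_q)$ with $q=k+N+1$. Put
$$T(t)=t_0I+\sum_{j=1}^st_jE_j+W$$
and define the quadratic forms
$$g_0(\xi)=\rho(a-\rho),\qquad g_j(\xi)=\rho^2G_j(y/\rho)\quad(j=1,\dots,r),$$
$$Q_i(x)=p_0y_i-p_i\rho\quad(i=1,\dots,k),\qquad(Q_{k+1},\dots,Q_q)(x)=T(t)p,$$
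where $g_j$ is extended as a polynomial to $\rho=0$. Let $C$ be defined by
$$\pm\rho\le3a,\qquad\pm y_i\le3a\quad(i=1,\dots,d),\tag{4}$$
$$g_j(\xi)\le u_0\quad(j=0,\dots,r),\tag{5}$$
$$\pm Q_i(x)\le u_i\quad(i=1,\dots,q).\tag{6}$$
Increasing $a$, and increasing all $u_i$ sufficiently fast, shows that MFCQ holds at every point of $C$. So (1) applies everywhere. Unit vectors and components of $v$ will be labelled by the corresponding variables.

**Proposition 3.3.** *Let $\bar v=-e_{u_0}$, $v^*=-e_a$ and $x^*=e_{t_0}-e_a$. Then $x^*\in D^*N_C(0,\bar v)(v^*)$ if and only if the test instance is positive.*

*Proof.* For $(x,v)\in\operatorname{gph}N_C$, denote multipliers of (4), (5) and (6) by $\gamma$, $\lambda_j$ and $\mu_i^\pm$, respectively. Let $|\gamma|$ be the sum of the components of $\gamma$, and put $\sigma_i=\mu_i^+-\mu_i^-$. Then
$$v_a=\lambda_0\rho-3|\gamma|,\qquad v_{u_0}=-\sum_j\lambda_j,\qquad v_{u_i}=-\mu_i^+-\mu_i^-\quad(i\geq1).\tag{7}$$
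The linear functional given by $(x^*,-v^*)$ is $(x,v)\mapsto t_0-a+v_a$.

**Positive instances.** Choose $\hat p\in\Pi$ with $\pi(\hat p)\notin Y'$, and let $\delta>0$. Let $\hat x=(0,\hat p,0,0)$ and $\hat v=\bar v-\delta\sum_{i\ge1}e_{u_i}$. Taking $\lambda_0=1$, $\mu_i^\pm=\delta/2$ and all other multipliers zero shows that $\hat v\in N_C(\hat x)$. We claim that $(x^*,-v^*)$ is a proximal normal to $\operatorname{gph}N_C$ at $(\hat x,\hat v)$. The assertion then follows by scaling $\hat p$ and $\delta$ to zero.

Let $(x,v)\to(\hat x,\hat v)$ in the graph, with arbitrary multipliers. By (7), $\lambda$ is bounded and $\gamma\to0$. For $i\le k$ we have $v_{y_i}=p_0\sigma_i+O(\|\xi\|+|\gamma|)$, so $\sigma_i\to0$. The block $v_t$ is the image of $(\sigma_i)_{i>k}$ under the adjoint of $t'\mapsto T(t')p$. This map is surjective at $p=\hat p$, because the vectors $W\hat p$ fill $\hat p^\perp$. Hence $\sigma_i\to0$ for $i>k$ too.

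It follows that $\mu_i^\pm\to\delta/2$. So, near $(\hat x,\hat v)$, both inequalities of each pair (6) are active, and all $Q_i(x)$ vanish. In particular,
$$0=\langle p,T(t)p\rangle=t_0\|p\|^2+\sum_{j\geq1}t_j\langle p,E_jp\rangle,$$
which gives $t_0=O(\|t\|\,\|p-\hat p\|)$.

It remains to estimate $v_a-a$ when this number is positive. By (4) and (7) we then have $\lambda_0\rho>a\ge0$. Thus $\lambda_0>0$ and $\rho>0$, and $g_0(\xi)\ge g_j(\xi)$ for all $j$. The first $k$ coordinates of $y/\rho$ equal $\pi(p)$, which lies outside the compact set $Y'$ for $p$ near $\hat p$. So $g_j(\xi)>0$ for some $j\ge1$. Consequently $g_0(\xi)>0$, that is, $a>\rho$, and
$$v_a-a\le(\lambda_0-1)\rho\le|v_{u_0}+1|\,\rho .$$
Altogether, $t_0-a+v_a$ is bounded above by a constant times $\|(x,v)-(\hat x,\hat v)\|^2$, as claimed.

**Instances which are not positive.** Let $S\subseteq Y'$. Assume that $(x^*,-v^*)$ is a limit of proximal normals at a sequence of points $(x,v)\to(0,\bar v)$ of the graph. We suppress the sequence index and pass to subsequences freely. Choose multipliers for each member. By (7) they are bounded, and $\sum_j\lambda_j\to1$.

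A *variation* is a smooth curve in $\operatorname{gph}N_C$ which starts at $(x,v)$ and is defined for small $\tau\ge0$. If $(\dot x,\dot v)$ is its initial velocity, we call $\dot t_0-\dot a+\dot v_a$ its *gain*. Proximal normals have nonpositive inner products with such velocities. Hence, along any subsequence,
$$\text{variations with bounded velocities satisfy }\limsup(\text{gain})\le0.\tag{8}$$
Decreasing a positive component of $\gamma$ at unit speed, with everything else fixed, has gain $3$. So we may assume $\gamma=0$.

Most of our variations are constructed as follows. Keep $p$ and all multipliers fixed, move $(\xi,t)$ linearly with bounded velocity $(\dot\xi,\dot t)$, and adjust $u$ so that $u_0-\max_jg_j$ and all $u_i-|Q_i|$ stay constant. This preserves feasibility and complementarity for small $\tau$, provided that

* $\xi$ continues to satisfy (4),
* every $g_j$ with $\lambda_j>0$ remains maximal, and
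* every $Q_i$ which vanishes initially remains zero.

Under these conditions, (1) yields a variation with bounded velocity. By (7), its gain is
$$\dot t_0-\dot a+\lambda_0\dot\rho.\tag{9}$$

*Step 1: $\pi(p)$ converges to a point of $S$.* If $p=0$, the choice $\dot\xi=0$, $\dot t=e_{t_0}$ has gain $1$. So we may assume $p\ne0$. Fix $j\in\{1,\dots,s\}$ and put
$$\alpha=\langle p,E_jp\rangle/\|p\|^2,\qquad h=\alpha p-E_jp.$$
Then $h\perp p$. Take $\dot\xi=0$, $\dot t_0=\alpha$, $\dot t_j=-1$ and $\dot W=(ph^T-hp^T)/\|p\|^2$, with the other components of $\dot t$ zero. This velocity is bounded and satisfies $T(\dot t)p=0$. Applying (8) to $\pm\dot t$ gives $\alpha\to0$. Thus, along a subsequence, $p/\|p\|$ converges to an element of $\Pi$. By (T2), $p_0\neq0$ eventually, and $\pi(p)\to\bar\pi\in S$.

*Step 2: the case $\xi=0$.* Here all constraints (5) are active and have the same gradient. We may therefore move their entire multiplier to $\lambda_0$, so that $\lambda_0\to1$.

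Since $\bar\pi\in Y'$, property (T3) with $J=\{1,\dots,k\}$ provides a point whose first $k$ coordinates are $\bar\pi$ and at which $\max_jG_j<-\delta$, for some $\delta\in(0,1/4]$. Replace these coordinates by $\pi(p)$ and call the result $\hat y$. Eventually $\max_jG_j(\hat y)<-\delta$ still holds.

Take $\dot t=0$ and $\dot\xi=(1-\delta,1,\hat y)$. Along $\tau\dot\xi$, the inequalities (4) hold by (T1), the forms $Q_1,\dots,Q_k$ vanish, and $g_0=-\delta\tau^2$ is maximal. The gain (9) tends to $\delta$, which contradicts (8).

*Step 3: the case $\xi\ne0$.* By (4), $a>0$ and we may assume $\xi/a\to(1,\bar\rho,\bar y)$. By homogeneity, both choices $\dot\xi=\pm\xi/a$, $\dot t=0$ are admissible. Hence (8) and (9) give
$$\lambda_0\rho/a\to1.\tag{10}$$
In particular, $\lambda_0>0$ eventually, and $\bar\rho\ge1$.

Suppose that $\lambda_j>0$ for some $j\ge1$ along a subsequence. Keep $x$ fixed and transfer weight from $\lambda_j$ to $\lambda_0$ at speed $1/a$. The only nonzero block of the velocity is $(\nabla g_0-\nabla g_j)(\xi/a)$, which is bounded. The gain is $\rho/a\to\bar\rho\geq1$, contrary to (8). So eventually $\lambda_j=0$ for all $j\ge1$. Therefore $\lambda_0\to1$, and $\bar\rho=1$ by (10). Passing to the limit in $g_j(\xi/a)\le g_0(\xi/a)$ now shows that $\bar y\in Y$.

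We may assume that $J=\{i\le k\mid Q_i(x)=0\}$ is constant along the sequence. Then $\bar y_i=\bar\pi_i$ for $i\in J$. Take $\eta$ from (T3), scaled so that $\langle\nabla G_j(\bar y),\eta\rangle\le-2$ whenever $G_j(\bar y)=0$. Put $\dot t=0$ and $\dot\xi=(-1,0,\eta)$.

This choice is eventually admissible. The inequalities (4) are strict at $\xi$, since $\|(1,\bar y)\|_\infty\le2$. The forms $Q_i$ with $i\in J$ or $i>k$ do not change. If $G_j(\bar y)<0$, then $g_j(\xi)<g_0(\xi)$. If $G_j(\bar y)=0$, then $g_j(\xi)\le g_0(\xi)$ and
$$\dot g_j\le(-2+o(1))a<-\rho=\dot g_0.$$
So $g_0$ remains maximal. The gain of this variation is $1$, which again contradicts (8). □

We can now prove the main result.

**Theorem 3.2.** *For polynomial inequality systems satisfying MFCQ at $\bar x$, the membership problem is $\exists\forall\mathbb R$-complete. It remains so if all $F_i$ are convex of degree at most two and the system has a Slater point.*

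*Proof.* Let $\Omega$ be the set of all pairs $(x,\nabla^TF(x)\lambda)$ with $F(x)\le0$, $\lambda\ge0$ and $\langle\lambda,F(x)\rangle=0$. By (1), it coincides with $\operatorname{gph}N_C$ near $(\bar x,\bar v)$. Let $B$ be the set of $\varepsilon>0$ for which there are $z\in\Omega$, $\zeta$ and $\sigma\ge0$ with
$$\|z-(\bar x,\bar v)\|^2+\|\zeta-(x^*,-v^*)\|^2<\varepsilon,\qquad\langle\zeta,z'-z\rangle\le\sigma\|z'-z\|^2\quad\forall z'\in\Omega.$$
Writing $z$ and $z'$ in terms of points and multipliers gives an $\exists\forall$ formula for $B$ of polynomial length. Membership holds exactly if $B$ contains arbitrarily small numbers. By Lemma 2.1, this is equivalent to $\varepsilon_\ell\in B$ for a suitable polynomially bounded $\ell$. As $\varepsilon_\ell$ can be defined within the existential block, the problem is in $\exists\forall\mathbb R$.

Theorem 2.1 and Propositions 3.2 and 3.3 give hardness for the quadratic systems (4)–(6). To obtain convexity, write $x=(x',u)$ and put
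$$\Phi(x)=(x',u_0-M\|x'\|^2,\dots,u_q-M\|x'\|^2).$$
The set $\tilde C=\Phi^{-1}(C)$ is described by (4), together with (5) and (6) with $M\|x'\|^2$ added to their left-hand sides. For a sufficiently large integer $M$ of polynomial size, all these constraints are convex. A Slater point is obtained from $x'=e_a$ and large $u$. Since $\Phi(0)=0$ and $\nabla\Phi(0)=I$, formula (2) yields
$$D^*N_{\tilde C}(0,\bar v)(v^*)=-2Me_a+D^*N_C(0,\bar v)(v^*).$$
Replacing $x^*$ by $x^*-2Me_a$ completes the reduction. □

**Remark 3.1.** For the systems just constructed, every vector in the upper estimate of [8], Theorem 3.3, has $t_0$-component zero. For positive instances this estimate therefore fails, and so does its calmness hypothesis.

Call a representation $D^*N_C(\bar x,\bar v)(v^*)=\{x^*\mid\exists\omega:\Psi(x^*,\omega)\}$ a *formula of multiplier type* if $\Psi$ is a Boolean combination of polynomial equations and inequalities. The vector $\omega$ may contain multipliers, directions and characteristic vectors of index sets. The exact formulae in [8] for regular inequality systems and for polyhedra can be put in this form in polynomial time, despite the exponential union in the polyhedral case. Any such construction places the membership problem in $\exists\mathbb R$. Theorem 3.2 therefore has the following consequence.

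**Corollary 3.1.** *Unless $\exists\mathbb R=\forall\mathbb R$, no polynomial time algorithm produces an exact formula of multiplier type for all convex quadratic systems with a Slater point.*

Finally, consider the program with equilibrium constraints
$$\min_{x,v}\ \langle v^*,v\rangle-\langle x^*,x\rangle\quad\text{subject to}\quad0\in-v+N_C(x).\tag{11}$$
A feasible point $(\bar x,\bar v)$ is M-stationary precisely if $x^*\in D^*N_C(\bar x,\bar v)(v^*)$.

**Corollary 3.2.** *Let $C$ range over convex quadratic systems with a Slater point, and let all data be rational. Deciding whether a given feasible point of (11) is M-stationary is $\exists\forall\mathbb R$-complete. Deciding whether it is a local minimizer, or a global minimizer, is in $\forall\mathbb R$.*

*Proof.* The first assertion is Theorem 3.2. By convexity and the Slater condition, the feasible set of (11) is the set $\Omega$ from its proof. So global optimality is a universal sentence. The same is true of optimality on a ball of radius $\varepsilon$. By Lemma 2.1, local optimality is equivalent to optimality on the ball of radius $\varepsilon_\ell$, with $\ell$ polynomially bounded. This radius can be defined within the universal block. □

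In this sense, unless $\exists\mathbb R=\forall\mathbb R$, the necessary optimality condition is harder to verify than optimality itself.

## Appendix

**Proof of Lemma 2.1.** We use quantifier elimination ([1], Theorem 14.16). For a bounded number of quantifier blocks, it yields an equivalent quantifier-free formula whose integer polynomials have degrees and coefficient bit lengths at most $2^{L^{O(1)}}$. Put $D=2^\ell$. For suitable $\beta$, the set $B$ is thus described by the signs of nonzero integer polynomials of degree less than $D$, with coefficients of modulus less than $2^D$.

By Cauchy's bound, a nonzero univariate integer polynomial with such coefficients has no root in $(0,2^{-D}]=(0,\varepsilon_\ell]$. This proves the first assertion.

For the second, substitute $\tau^{D^{i-1}}$ for the $i$-th variable. Distinct monomials become distinct powers of $\tau$, so the coefficients are unchanged. Taking $\tau=\varepsilon_\ell$ shows that none of the polynomials vanishes at $(\varepsilon_\ell,\dots,\varepsilon_{b\ell})$. If this point were in $B$, it would be an interior point. □

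**Proof of Proposition 3.2.** We use the fact that a semialgebraic set can be partitioned into finitely many connected smooth semialgebraic manifolds, on each of which finitely many given polynomials have constant sign.

*Step 1: quadratic equations.* The negation of $\psi$ is built from inequalities $e\ge0$ by conjunction and disjunction. Introduce a variable for each arithmetic subterm, rescaled to take values in $[-1,1]$. The scaling factors have polynomial size. Represent an inequality $e\ge0$ by a variable equal to $(e-\sigma^2)/2$, with a new variable $\sigma\in[-1,1]$. Represent a disjunction by the product of the variables of its two parts, and a conjunction by half the sum of their squares. Require the variable of the whole formula to vanish.

Include the new variables in $w$, and pad $z$ to the same dimension, again denoted by $b$. We obtain polynomials $f_j(z,w)$ of degree at most two such that the sentence is true if and only if $\max_{z\in[-1,1]^b}V(z)>0$, where
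$$\varphi=\sum_jf_j^2,\qquad V(z)=\min_{w\in[-1,1]^b}\varphi(z,w).$$
After scaling, $|f_j|\le1/2$ on $[-2,2]^{2b}$.

*Step 2: finitely many candidates for $z$.* Let $\Gamma$ be the set of $(c,z)\in\mathbb R^b\times[-1,1]^b$ for which there are $\omega\in\mathbb R$, points $w^0,\dots,w^b\in[-1,1]^b$ and weights $\kappa_j\ge0$ with sum one such that, for all $i$ and $j$,
$$\begin{gathered}\varphi(z,w^j)=\omega,\qquad(1-(w^j_i)^2)\,\partial_{w_i}\varphi(z,w^j)=0,\\ (1-z_i^2)\Big(c_i+\sum_j\kappa_j\partial_{z_i}\varphi(z,w^j)\Big)=0.\end{gathered}\tag{12}$$
Write $\Gamma_c=\{z\mid(c,z)\in\Gamma\}$.

Every maximizer $z$ of $V+\langle c,\cdot\rangle$ on $[-1,1]^b$ belongs to $\Gamma_c$. Indeed, Danskin's theorem gives $\min_w\langle c+\nabla_z\varphi(z,w),h\rangle\le0$ for all $h$ supported on $\{i\mid|z_i|<1\}$, where $w$ runs through the minimizers of $\varphi(z,\cdot)$. Separation and Carathéodory's theorem then yield (12).

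Next we show that $\dim\Gamma\le b$, in analogy with the dimension bound for subdifferential graphs in [4]. Partition the set of all admissible solutions of (12) into manifolds on which the factors $1-z_i^2$ and $1-(w_i^j)^2$ have constant sign. On each of them, (12) gives
$$d\omega=\langle\nabla_z\varphi(z,w^j),dz\rangle\quad\forall j,\qquad\text{and hence}\qquad\langle c,dz\rangle=-d\omega.$$
Exterior differentiation yields $\sum_idc_i\wedge dz_i=0$. So the differential of the projection onto $(c,z)$ has isotropic image in $\mathbb R^{2b}$, and its rank is at most $b$. This proves $\dim\Gamma\le b$.

Consequently, the set of $c$ with infinite $\Gamma_c$ has empty interior. Since $\Gamma_c$ is bounded, this set is defined by the $\forall\exists$ statement that $\Gamma_c$ contains distinct points arbitrarily close to each other. Apply Lemma 2.1 to it, and also to the set $\{\varepsilon>0\mid\max V>4\varepsilon\}$. We obtain a polynomially bounded $\ell$ such that, for $c=(\varepsilon_\ell,\dots,\varepsilon_{b\ell})$, the set $Z:=\Gamma_c$ is finite, and $\max V>0$ implies $\max V>4\varepsilon_\ell$.

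On the cube we have $|\langle c,z\rangle|\le2\varepsilon_\ell$. So a maximizer of $V+\langle c,\cdot\rangle$ satisfies $V(z)\ge\max V-4\varepsilon_\ell$. Therefore
$$\text{the sentence is true}\iff V(\hat z)>0\text{ for some }\hat z\in Z.\tag{13}$$
By (12) and repeated squaring, $Z$ has an existential definition of polynomial length.

*Step 3: a noncritical tolerance.* Let $h_1,h_2,\dots$ list the polynomials $\pm f_j$. Let $\Theta$ be the set of $\theta\in\mathbb R$ for which there are $\hat z\in Z$, $(z,w)\in\mathbb R^{2b}$ and weights $\kappa_j\geq0$ with sum one such that, for all $i$ and $j$,
$$\begin{gathered}\kappa_j(h_j(z,w)-\theta)=0,\\ (z_i-\hat z_i)(z_i^2-4)\sum_j\kappa_j\partial_{z_i}h_j(z,w)=0,\qquad(w_i^2-1)\sum_j\kappa_j\partial_{w_i}h_j(z,w)=0.\end{gathered}\tag{14}$$
Partition the solution set into connected manifolds on which all $\kappa_j$, $z_i-\hat z_i$, $z_i^2-4$ and $w_i^2-1$ have constant sign. On each of them $\hat z$ is constant, because $Z$ is finite. Then (14) gives $d\theta=\sum_j\kappa_j\,dh_j=0$. So $\Theta$ is finite. By Lemma 2.1, there is a polynomially bounded $\ell'$ such that $\bar\theta:=\varepsilon_{\ell'}$ satisfies $\Theta\cap(0,\bar\theta]=\emptyset$.

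For $\hat z\in Z$, the nonnegative number $\min_{w\in[-1,1]^b}\max_jh_j(\hat z,w)$ belongs to $\Theta$ by the first order optimality conditions. Hence
$$V(\hat z)>0\iff\min_{w\in[-1,1]^b}\max_jh_j(\hat z,w)>\bar\theta.\tag{15}$$

*Step 4: the test instance.* Put $y=(z,\theta,w)$ and $k=b+1$. Let the inequalities $G_j\le0$ be
$$\pm z_i\le2,\qquad\pm w_i\le1,\qquad\theta\le1,\qquad h_j(z,w)\le\theta.\tag{16}$$
They imply $\theta\ge0$, so (T1) holds.

The set $Z\times\{\bar\theta\}$ is described by (12), the bounds accompanying (12), and repeated squaring for $c$ and $\bar\theta$. Introduce squared slack variables for the inequalities and new variables for products. This represents the set as the projection, onto the first $k$ coordinates, of the solution set of polynomially many equations of degree at most two.

All solutions lie in a ball whose integer radius $R$ has polynomial size. Add one further variable and the equation stating that the squares of all variables sum to $R^2$. This does not change the projection. Homogenizing each equation to degree two with a variable $p_0$ gives the matrices $E_j$. The last equation ensures (T2), and $S=Z\times\{\bar\theta\}$. By (13) and (15), we have $S\not\subseteq Y'$ if and only if the sentence is true.

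It remains to check (T3). Let $\bar\pi=(\hat z,\bar\theta)\in S$, and let $y\in Y$ agree with $\bar\pi$ on $J$. No coordinate in $J$ is at one of the bounds in the first three groups of (16). So there is a direction $\eta^0$ which vanishes on $J$ and strictly decreases all active constraints in these groups.

Suppose first that the coordinate $\theta$ is not in $J$. If $\theta=1$, the constraints $h_j\le\theta$ are inactive and $\eta^0$ suffices. If $\theta<1$, add a large positive $\theta$-component to $\eta^0$.

Now suppose that $\theta$ is in $J$, so that $\theta=\bar\theta\notin\Theta$. There is a direction $\eta^1$ which strictly decreases all active $h_j$ and is supported on those coordinates of $(z,w)$ that are neither in $J$ nor at a bound. Otherwise, Gordan's theorem would supply weights solving (14) with $\theta=\bar\theta$. Adding a small positive multiple of $\eta^0$ to $\eta^1$ gives the direction required in (T3). □
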